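# The Hardness Threshold for Approximate Belief Updating in Fractionally Connected Bayes Networks is 1

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the query node of a Bayes network be a noisy "and" of $m$ inputs, and weigh each directed path into it by the probability that its last edge is active. The network is fractionally $\kappa$-connected if the paths from any one node have total weight at most $\kappa$. For every fixed rational $1<\kappa<2$, we show that it is NP-hard to approximate the probability that the query node is true within a factor of $(2-\kappa)^{-cm}$, where $c>0$ is an absolute constant. This holds even in binary max-2-connected networks. A randomized algorithm matches this factor up to the value of $c$. For $\kappa\le 1$ we give a fully polynomial randomized approximation scheme, with no restriction on in-degrees, domain sizes, or the other probability tables.

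*Key words:* Bayes network, Complexity, Max-k-connected, Noisy-and, Approximation threshold

## 1 Introduction

A Bayes network [21] consists of a directed acyclic graph on finite-valued random variables and a conditional probability table (CPT) for each variable given its parents. Multiplying the relevant table entries yields the probability of a complete state. *Belief updating* asks for $\Pr(X=x\mid\mathcal E)$, where the evidence $\mathcal E$ fixes the values of some nodes, called findings. In the *null-evidence* case there are no findings. Both exact and approximate belief updating are NP-hard [6,7], so one would like to know where the hardness begins.

One measure of difficulty is the number of directed paths. A network is max-$k$-connected if no node can be reached from another along more than $k$ directed paths. For null evidence, Shimony and Domshlak [22] gave a polynomial-time algorithm for $k=1$, and proved relative approximation NP-hard for $k\ge3$. Karpas, Shimony and Beimel [15] extended the hardness to $k=2$, using a network in which every root has two paths to a final "and" node.

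Among the integers, 2 cannot be improved. But suppose that the final node is a *noisy* "and", which consults its $j$th input only with probability $\delta_j$. The expected number of active paths from a node to the query is then a real number, and we let $\kappa$ bound it over all nodes. The same parameter describes ordinary evidence: a finding whose likelihood varies by a factor of $\lambda$ acts as an input with $\delta=1-1/\lambda$.

We lower the hardness threshold of [15] from 2 to any number above 1, and prove that it goes no further unless NP = RP. Under the same assumption, the best factor achievable in randomized polynomial time, for the probability that an $m$-input query node is true, is as follows.

| Fractional connectivity | Best approximation factor |
|---|---|
| $\kappa\le1$ | $1+\epsilon$, for every $\epsilon>0$ |
| $1<\kappa<2$ | $(2-\kappa)^{-\Theta(m)}$, with constants independent of $\kappa$ |
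| $\kappa\ge2$ | no finite factor [15] |

The first row covers networks of unbounded treewidth with arbitrarily many findings, whose joint probability may be exponentially small. By comparison, the time bound of the bounded-variance algorithm of Dagum and Luby [8] is exponential in the number of findings.

The closest earlier algorithms concern products of factors of arity $d$ with values in $[1-\delta,1]$, where each variable occurs in at most $k$ factors. For Boolean variables, McQuillan [19] gave a randomized scheme for $\delta<2/(k(d-1)+1)$. Barvinok [3] reached $\delta$ of order $1/(k\sqrt d)$; his algorithm is deterministic, and only needs a bound on the effect of changing one variable. Both ranges vanish as $d$ grows. Our randomized scheme handles $\delta\le1/k$ at every arity. It rests on a variance inequality for overlapping perturbations of a product distribution (Lemma 3).

## 2 Main Results

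Let $\mathcal B$ be a Bayes network with explicitly given rational CPTs. Let $v_1,\dots,v_m$ be distinct binary nodes of $\mathcal B$, and let $\delta_1,\dots,\delta_m\in[0,1]$ be rational. Add a binary node $s$ with parents $v_1,\dots,v_m$ and

$$\Pr(s=T\mid v_1,\dots,v_m)=w=\prod_{j=1}^m f_j,\qquad f_j=\begin{cases}1&\text{if }v_j=T,\\ 1-\delta_j&\text{if }v_j=F.\end{cases}$$

We call the edge $v_j\to s$ a *link* of *strength* $\delta_j$. No large CPT is needed, since $s$ can be implemented by one noisy node per link and a tree of 2-input "and" nodes.

Write $\mathrm{paths}(X,Y)$ for the number of directed paths from $X$ to $Y$, with $\mathrm{paths}(X,X)=1$. Every node counts as its own ancestor. The *load* of a node $X$ of $\mathcal B$ is

$$\sum_{j=1}^m\delta_j\,\mathrm{paths}(X,v_j).$$

The network is *fractionally $\kappa$-connected* if all loads are at most $\kappa$. Every null-evidence query in a max-$k$-connected network is a special case with $\kappa=k$: add a node indicating that $X=x$, and give it a link of strength 1.

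**Definition** The approximation problem with connectivity $\kappa$ and factor $\rho$ is the following.

*Input:* A fractionally $\kappa$-connected network with query node $s$.

*Output:* A number between $Z/\rho$ and $\rho Z$, where $Z=\Pr(s=T)=\mathbb E[w]$.

A randomized algorithm must succeed with probability at least $3/4$.

**Theorem 1** *There is an absolute constant $c>0$ for which the following hold, even for binary max-2-connected networks in which every node, other than the roots and $s$, is a 2-input "and" or "or".*

*(a) For every fixed rational $1<\kappa<2$, approximation within $(2-\kappa)^{-cm}$ is NP-hard.*

*(b) For every fixed $0<\gamma<1$, approximation within 2 is NP-hard for $\kappa=1+m^{\gamma-1}$.*

*(c) Assume the randomized Gap Exponential Time Hypothesis (Gap-ETH), and let $\omega(m)\to\infty$. Then no randomized polynomial-time algorithm approximates within 2 for $\kappa=1+\omega(m)(\log m)/m$.*

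We reduce from a gap version of Max-Cut. Let $G$ be a loopless multigraph with $N$ vertices, none isolated, and $M$ edges, so that $N\le2M$. For an assignment $\sigma$ of sides $0,1$ to the vertices, let $U(\sigma)$ be the number of uncut edges, and let $U^*=\min_\sigma U(\sigma)$. By [2,20], there is a rational constant $0<\beta<1$ such that, given $G$ and an integer $K$, it is NP-hard to distinguish $U^*\le K$ from $U^*\ge K+\beta M$.

Randomized Gap-ETH [9,18] concerns 3-CNF formulas with linearly many clauses. It asserts that exponential time is needed to distinguish satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses. The standard gap-preserving reduction to Max-Cut has linear size. Hence, under this hypothesis and for a suitable $\beta$, the problem above requires time $2^{\Omega(M)}$.

The construction combines two known devices. Copies of a variable are tied together by one subformula, as in hardness proofs for read-twice formulas [12]. A weak penalty on uncut edges is then amplified, as in the hardness proof for the Ising model [13].

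**Proof of Theorem 1.** Let $\eta\in(0,1)$ be rational, let $r\ge8/(\beta\eta)$ be an integer, and put $p=(1-\eta)/4$. From $G$ we build the following network.

(1) For each edge $e$, end-point $u$ of $e$, side $b\in\{0,1\}$ and index $1\le i\le r$, there is a root $x_{u,e,b,i}$, which is $T$ with probability $p$.

(2) For each vertex $u$ and side $b$, the node $a_{u,b}$ is the "and" of all roots $x_{u,e,b,i}$ with this $u$ and $b$, computed by a tree of 2-input nodes. The node $z_u=a_{u,0}\vee a_{u,1}$ has a link of strength 1.

(3) For each edge $e=\{u,u'\}$, side $b$ and index $i$, the node $y_{e,b,i}=x_{u,e,b,i}\vee x_{u',e,b,i}$ has a link of strength $\eta$.

There are $m=N+2rM\le4rM$ links and $O(m)$ nodes. Put $q=1-\eta(1-p)^2$. We establish two properties:

(i) The network is max-2-connected and fractionally $(1+\eta)$-connected.

(ii) $p^{2rM}q^{rU^*}\le Z\le2^Np^{2rM}q^{rU^*}$.

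For (i), each root has two paths to $s$, one ending in a link of strength 1 and the other in a link of strength $\eta$. Every other node has exactly one path to $s$. So all loads are at most $1+\eta$. Since every node $Y$ reaches $s$, we also have $\mathrm{paths}(X,Y)\le\mathrm{paths}(X,s)\le2$.

For (ii), let $A_\sigma$ be the event that $a_{u,\sigma(u)}=T$ for all $u$. It fixes exactly $2rM$ roots to $T$, and leaves the others independent with their original priors. Let $g$ be the product of the factors $f_j$ of the $y$ nodes. A $y$ node with neither parent fixed is $F$ with probability $(1-p)^2$, so its factor has expectation $q$. Different $y$ nodes have disjoint parents. Table 1 lists the resulting contribution of one edge.

| $\sigma(u)$ | $\sigma(u')$ | nodes $y_{e,0,i}$ | nodes $y_{e,1,i}$ | contribution |
|---|---|---|---|---|
| 0 | 0 | $T$ | not fixed | $q^r$ |
| 0 | 1 | $T$ | $T$ | 1 |
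| 1 | 0 | $T$ | $T$ | 1 |
| 1 | 1 | not fixed | $T$ | $q^r$ |

*Table 1. The contribution of the edge $e=\{u,u'\}$ to $\mathbb E[g\mid A_\sigma]$.*

It follows that

$$\mathbb E[g\,\mathbf 1_{A_\sigma}]=p^{2rM}q^{rU(\sigma)}.\tag{1}$$

All nodes $z_u$ are $T$ exactly when some $A_\sigma$ occurs, so $Z=\mathbb E[g\,\mathbf 1_{\bigcup_\sigma A_\sigma}]$. This lies between the largest of the $2^N$ terms (1) and their sum, which proves (ii).

We now compute the gap. Since $(1-\eta)(1+\eta/2)^2\le1$,

$$q\le1-\eta+2p\eta=(1-\eta)(1+\eta/2)\le(1-\eta)^{1/2}.$$

Put $L=p^{2rM}q^{rK}$ and $\rho=(1-\eta)^{-\beta m/32}$. If $U^*\le K$, then $Z\ge L$. If $U^*\ge K+\beta M$, then

$$Z\le4^M(1-\eta)^{r\beta M/2}L<(1-\eta)^{r\beta M/4}L\le L/\rho^2.$$

The middle step uses $(1-\eta)^{r\beta/4}\le e^{-2}<1/4$, and the last uses $m\le4rM$. Thus an approximation within $\rho$ is at least $L/\rho$ in the first case, and less than $L/\rho$ in the second. Also, $m\ge2rM$ gives $\rho\ge e^{M/2}$, so an approximation within 2 suffices when $M\ge2$.

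For (a), take $\eta=\kappa-1$, $r=\lceil8/(\beta\eta)\rceil$ and $c=\beta/32$.

For (b), fix an integer $d\ge1/\gamma$, and take $\eta=M^{-d}$ and $r=\lceil8/(\beta\eta)\rceil$. Then $m=O(M^{d+1})$, so the reduction is polynomial and $\eta\le m^{\gamma-1}$ for all large $M$.

For (c), fix $\zeta>0$, and take $r=\lceil2^{\zeta M}\rceil$ and $\eta=8/(\beta r)$. For all large $M$,

$$\eta m\le\frac{32M}{\beta}\le\frac{32}{\beta\zeta}\log_2m\le\omega(m)\log m.$$

A polynomial-time approximation would solve the gap problem in time $2^{O(\zeta M)}$. Since $\zeta$ is arbitrary, this contradicts Gap-ETH. $\square$

The next theorem shows that the threshold 1, the factor in (a), and the window in (c) are all tight.

**Theorem 2** *There are randomized algorithms with the following guarantees for every $0<\epsilon<1$.*

*(a) If $\kappa\le1$, then $Z$ can be approximated within $1+\epsilon$ in time polynomial in the input size and $1/\epsilon$. If also $Z>0$, then in such time one can sample a complete state whose distribution is within total variation distance $\epsilon$ of $\Pr(\cdot\mid s=T)$.*

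*(b) If $1<\kappa<2$, then $Z$ can be approximated within $(1+\epsilon)(2-\kappa)^{-m}$ in time polynomial in the input size and $1/\epsilon$.*

*(c) If $1<\kappa<2$, then $Z$ can be approximated within $1+\epsilon$ in time polynomial in the input size, $1/\epsilon$ and $(2-\kappa)^{-m}$. In particular, the scheme is fully polynomial for $\kappa=1+O((\log m)/m)$.*

We need two lemmas. Let $\mu=\mu_1\times\dots\times\mu_n$ be a positive product distribution on a finite set $\Omega$. For $\varphi:\Omega\to\mathbb R$, define

$$\Gamma\varphi(x)=\frac12\sum_{i=1}^n\sum_a\mu_i(a)\bigl(\varphi(x)-\varphi(x^{i\leftarrow a})\bigr)^2,$$

where $x^{i\leftarrow a}$ is $x$ with its $i$th coordinate replaced by $a$. The Efron–Stein inequality [4, Theorem 3.1] states that $\mathrm{Var}_\mu(\varphi)\le\mathbb E_\mu[\Gamma\varphi]$.

**Lemma 3** *For $1\le j\le m$, let $f_j:\Omega\to[1-\delta_j,1]$ depend only on the coordinates in a nonempty set $S_j$. Suppose that $\tau>0$ and*

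$$\tau+\sum_{j:\,i\in S_j}\delta_j\le1\qquad\text{for every }i.\tag{2}$$

*Let $\nu$ be the distribution proportional to $\mu\prod_jf_j$. Then $\tau\,\mathrm{Var}_\nu(\varphi)\le\mathbb E_\nu[\Gamma\varphi]$ for every $\varphi$.*

For one factor, this is the perturbation principle of Holley and Stroock [11]. Applying their principle $m$ times would give the exponentially small constant $\prod_j(1-\delta_j)$ in place of $\tau$. To avoid this loss, we prove a stronger inequality that contains one free function for each factor not yet inserted. Its base case is essentially the variance drop lemma of Madiman and Barron [17]. The idea of maintaining an inequality under all conditionings comes from spectral independence and localization [1,5].

**Proof.** Let $\nu_t$ be proportional to $\mu f_1\cdots f_t$. A *pinning* of $\nu_t$ is the result of conditioning it on the values of a set of coordinates, possibly empty. We prove the following by induction on $t=0,\dots,m$. For every pinning $\pi$ of $\nu_t$, and all real functions $F_j$ ($j>t$) such that $F_j$ depends only on the coordinates in $S_j$,

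$$\mathrm{Var}_\pi\Bigl(\tau\varphi+\sum_{j>t}\delta_jF_j\Bigr)\le\mathbb E_\pi\Bigl[\tau\,\Gamma\varphi+\sum_{j>t}\delta_jF_j^2\Bigr].\tag{3}$$

The case $t=m$ with the empty pinning gives the lemma.

*Base case.* For $t=0$, the distribution $\pi$ is a product. For a function $H$, let

$$\Delta_iH=\mathbb E_\pi[H\mid x_1,\dots,x_i]-\mathbb E_\pi[H\mid x_1,\dots,x_{i-1}].$$

Then $\mathrm{Var}_\pi(H)=\sum_i\mathbb E_\pi[(\Delta_iH)^2]$. By independence, $\Delta_iF_j=0$ whenever $i\notin S_j$. Hence (2) and the Cauchy–Schwarz inequality give

$$\Bigl(\tau\Delta_i\varphi+\sum_j\delta_j\Delta_iF_j\Bigr)^2\le\tau(\Delta_i\varphi)^2+\sum_j\delta_j(\Delta_iF_j)^2.$$

Taking expectations and summing over $i$ bounds the left side of (3) by $\tau\mathrm{Var}_\pi(\varphi)+\sum_j\delta_j\mathrm{Var}_\pi(F_j)$. Efron–Stein on the unpinned coordinates gives $\mathrm{Var}_\pi(\varphi)\le\mathbb E_\pi[\Gamma\varphi]$, because the remaining terms of $\Gamma\varphi$ are nonnegative. Since also $\mathrm{Var}_\pi(F_j)\le\mathbb E_\pi[F_j^2]$, we obtain (3).

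*Inductive step.* Assume (3) for $t-1$, and write $S=S_t$, $f=f_t$ and $\delta=\delta_t$. By (2), $\delta<1$. Every pinning of $\nu_t$ has the form $\pi'=f\pi/\mathbb E_\pi[f]$, where $\pi$ is the corresponding pinning of $\nu_{t-1}$. Put

$$H=\tau\varphi+\sum_{j>t}\delta_jF_j,\qquad D=\tau\,\Gamma\varphi+\sum_{j>t}\delta_jF_j^2.$$

We must show that $\mathrm{Var}_{\pi'}(H)\le\mathbb E_{\pi'}[D]$. Define two functions of $x_S$, both taken to be zero on values that contradict the pinning:

$$h=\mathbb E_\pi[H\mid x_S]-\mathbb E_\pi[H],\qquad R=\mathbb E_\pi[D\mid x_S]-\mathrm{Var}_\pi(H\mid x_S).$$

We use the induction hypothesis twice. First, conditioning $\pi$ on $x_S$ gives another pinning of $\nu_{t-1}$. Applying (3) to it with $F_t=0$ shows that $R\ge0$ everywhere.

Second, apply (3) to $\pi$ itself with $F_t=h/(1-\delta)$. Given $x_S$, the function $H+\delta F_t$ has conditional mean $\mathbb E_\pi[H]+h/(1-\delta)$ and the same conditional variance as $H$. By the law of total variance, (3) becomes

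$$\mathbb E_\pi[\mathrm{Var}_\pi(H\mid x_S)]+\frac{\mathbb E_\pi[h^2]}{(1-\delta)^2}\le\mathbb E_\pi[D]+\frac{\delta\,\mathbb E_\pi[h^2]}{(1-\delta)^2}.$$

This rearranges to $\mathbb E_\pi[h^2]\le(1-\delta)\mathbb E_\pi[R]$. Since $1-\delta\le f\le1$ and $R\ge0$, we obtain

$$\mathbb E_\pi[fh^2]\le\mathbb E_\pi[h^2]\le(1-\delta)\mathbb E_\pi[R]\le\mathbb E_\pi[fR].$$

That is, $\mathbb E_{\pi'}[h^2]\le\mathbb E_{\pi'}[R]$. As $f$ depends only on $x_S$, the distributions $\pi$ and $\pi'$ agree after conditioning on $x_S$. Therefore

$$\begin{aligned}\mathrm{Var}_{\pi'}(H)&\le\mathbb E_{\pi'}\bigl[(H-\mathbb E_\pi[H])^2\bigr]=\mathbb E_{\pi'}\bigl[\mathrm{Var}_\pi(H\mid x_S)+h^2\bigr]\\&\le\mathbb E_{\pi'}\bigl[\mathrm{Var}_\pi(H\mid x_S)+R\bigr]=\mathbb E_{\pi'}[D].\qquad\square\end{aligned}$$

The second lemma lowers the loads at a controlled cost.

**Lemma 4** *Let the network be fractionally $\kappa$-connected with $1\le\kappa<2$, and let $\theta>0$. Replace each strength $\delta_j\le\kappa/2$ by $\max(0,\delta_j-\theta)$, and delete the links of strength 0. Let $w'$ be the new product of factors. Then in every state*

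$$w\le w'\le\Bigl(1+\frac{2\theta}{2-\kappa}\Bigr)^mw.$$

*Moreover, every node now has load at most $\kappa-\theta$, or has at most one path to $s$.*

**Proof.** A modified factor was at least $1-\kappa/2$, and it grows by at most $\theta$. This gives the first claim. If a node has a path through a surviving modified link, its load has dropped by at least $\theta$. Otherwise, all its remaining paths end in links of strength greater than $\kappa/2$, and there can be at most one such path. $\square$

**Proof of Theorem 2.** We prove (a) in three steps. Put $\tau=\epsilon/(10m)$.

*Step 1: Creating slack.* Apply Lemma 4 with $\kappa=1$ and $\theta=\tau$. Every weight changes by a factor of at most $(1+2\tau)^m\le e^{\epsilon/5}$. So $Z$ changes by at most this factor, and the distribution given $s=T$ changes by at most $\epsilon/5$ in total variation. From here on we work with the modified network.

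Call a link $v_j\to s$ *stiff* if its strength exceeds $1-\tau$. Every ancestor of such a $v_j$ has load greater than $1-\tau$, and hence exactly one path to $s$. These ancestors therefore form a tree directed towards $v_j$, and none of them reaches another link. Thus $f_j$ is independent of all other factors together. The polytree algorithm [21] computes $\mathbb E[f_j]$ exactly, and samples the tree with its distribution weighted by $f_j$ when $\mathbb E[f_j]>0$.

Set the stiff links aside. All loads are now at most $1-\tau$. Let $A$ be the set of ancestors of the inputs of the remaining links, and let $n=|A|$. If $A$ is empty, the next step is skipped.

*Step 2: A Markov chain.* For each $X\in A$, let $C_X$ be a common denominator of its CPT. Give $X$ an independent uniform seed in $\{1,\dots,C_X\}$, and compute $X$ from its seed and its parents by dividing this range according to the relevant CPT row. Let $\Omega$ be the set of seed vectors, with the uniform distribution $\mu$. Then $\log|\Omega|$ is polynomial in the input size. Each remaining $f_j$ is computable in polynomial time from the seeds of the ancestors of $v_j$, so condition (2) holds.

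Consider the following Metropolis chain on $\Omega$. With probability $1/2$ it stays put. Otherwise it picks a uniform coordinate $i$ and a uniform value $a$, and moves from $x$ to $x^{i\leftarrow a}$ with probability $\min(1,\nu(x^{i\leftarrow a})/\nu(x))$. The chain is reversible with respect to $\nu$, and every proposal is accepted with probability at least

$$\prod_{j:\,i\in S_j}(1-\delta_j)\ge1-\sum_{j:\,i\in S_j}\delta_j\ge\tau.$$

Writing $Q$ for its transition matrix, Lemma 3 gives

$$\frac12\sum_{x,x'}\nu(x)Q(x,x')\bigl(\varphi(x)-\varphi(x')\bigr)^2\ge\frac{\tau}{2n}\mathbb E_\nu[\Gamma\varphi]\ge\frac{\tau^2}{2n}\mathrm{Var}_\nu(\varphi).$$

So the spectral gap is at least $\tau^2/(2n)$. From any start, a lazy reversible chain is within total variation distance $\xi$ of its stationary distribution $\nu$ after $\lceil\mathrm{gap}^{-1}\ln(1/(\xi\min_x\nu(x)))\rceil$ steps [16, Chapters 12–13]. Here $\min_x\nu(x)\ge\tau^m/|\Omega|$, so polynomially many steps suffice. The same holds for each intermediate distribution $\nu_t$, since omitting factors preserves (2).

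*Step 3: Estimating and sampling.* As in [14], write

$$\mathbb E_\mu\Bigl[\prod_jf_j\Bigr]=\prod_t\mathbb E_{\nu_{t-1}}[f_t],$$

where the products range over the remaining links. Each term on the right lies in $[\tau,1]$. Estimate it by averaging $f_t$ over $O(\tau^{-4}\log(m+1))$ independent runs of the chain for $\nu_{t-1}$, with $\xi=\tau^2/2$. By Hoeffding's inequality, with probability at least $9/10$ all estimates have additive error at most $\tau^2$. Each is then within a factor $e^{2\tau}$ of its true value, and their product is within $e^{\epsilon/5}$. Multiplying by the exact values for the stiff links approximates the original $Z$ within $e^{2\epsilon/5}\le1+\epsilon$.

For sampling, note that $A$ and the trees of Step 1 are disjoint and closed under taking parents. Each factor depends on just one of these sets, so they remain independent given $s=T$. Sample the trees exactly, sample $A$ by the chain with $\xi=\epsilon/2$, and draw all other nodes from their CPTs in topological order. This proves (a).

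For (b) and (c), let $\eta=\kappa-1$ and apply Lemma 4 with $\theta=\eta$. The resulting network is fractionally 1-connected. Since $1+2\eta/(1-\eta)\le(1-\eta)^{-2}$, we have

$$(2-\kappa)^{2m}w'\le w\le w'.\tag{4}$$

Use (a) to approximate $Z'=\mathbb E[w']$. By (4), multiplying the result by $(2-\kappa)^m$ proves (b).

For (c), if $Z'=0$ then $Z=0$. Otherwise, $Z/Z'$ is the expectation of $w/w'$ in the modified network, given $s=T$. By (4), this random variable lies in $[(2-\kappa)^{2m},1]$. The sampler of (a) estimates its mean to additive error $\epsilon(2-\kappa)^{2m}/10$ within the stated time. Multiplying by an approximation of $Z'$ within $1+\epsilon/10$ completes the proof. $\square$

The same threshold governs belief updating with evidence. We may assume that the findings are leaves, since an observed value can be substituted into the CPTs of its children and the outgoing edges deleted. Let $\ell_j(a)$ be the probability of the $j$th observed value when its parents have assignment $a$. For evidence of positive probability, define the strength of this finding as $\delta_j=1-\min\ell_j/\max\ell_j$. The load of an unobserved node is defined as before, using paths to the findings.

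**Corollary 5** *Consider evidence $\mathcal E$ of positive probability.*

*(a) If all loads are at most 1, then $\Pr(\mathcal E)$ can be approximated within a factor $1+\epsilon$, and every $\Pr(X=x\mid\mathcal E)$ to additive error $\epsilon$, in randomized time polynomial in the input size and $1/\epsilon$.*

*(b) For all fixed $\kappa>1$ and $0<\alpha<1/2$, approximating $\Pr(X=x\mid\mathcal E)$ to additive error $1/2-\alpha$ is NP-hard under Turing reductions, even if all loads are at most $\kappa$.*

**Proof.** For (a), findings of strength 0 contribute known constants to $\Pr(\mathcal E)$ and can be removed. Replace every other finding by a binary node $v_j$ with the same parents, a link of strength $\delta_j$, and

$$\Pr(v_j=T\mid a)=\frac{\ell_j(a)-\min\ell_j}{\max\ell_j-\min\ell_j}.$$

Then $\mathbb E[f_j\mid a]=\ell_j(a)/\max\ell_j$. Hence $\Pr(\mathcal E)=Z\prod_j\max\ell_j$, and the originally unobserved nodes have the same distribution given $s=T$ as they had given $\mathcal E$. All loads are still at most 1, so Theorem 2(a) applies.

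For (b), we fix variables one at a time, as in [7]. Take the network of Theorem 1 with a rational $0<\eta<\min(1,\kappa-1)$, and with $r=O(N)$ large enough that $q^r<\alpha^N$. Replace each link by a finding with likelihood $f_j$. The loads are unchanged, and $\Pr(\mathcal E)=Z$.

For each vertex $u$ in turn, approximate $\Pr(a_{u,0}=T\mid\mathcal E)$. Set $\sigma(u)=0$ if the answer is at least $1/2$, and $\sigma(u)=1$ otherwise. The evidence forces $a_{u,0}\vee a_{u,1}$, so in both cases $\Pr(a_{u,\sigma(u)}=T\mid\mathcal E)\ge\alpha$. Now change the CPT of $z_u$ so that it copies $a_{u,\sigma(u)}$. This multiplies $\Pr(\mathcal E)$ by at least $\alpha$, and changes no load.

After $N$ steps, (1) and property (ii) give $q^{rU(\sigma)}\ge\alpha^Nq^{rU^*}$. By the choice of $r$, we have $U(\sigma)=U^*$, so $\sigma$ is a maximum cut. $\square$

Our lower bound uses links of two different strengths, and we have not determined the exact threshold when all strengths must be equal. For a common strength $\delta$ in a network that is max-$k$-connected with $s$ included, Theorem 2 gives an approximation scheme for $\delta\le1/k$. For example, the networks of [15] become tractable once their final "and" consults each input with probability $1/2$. For $k\ge3$ this bound is within a factor of 2 of optimal. Take a uniform binary root for each vertex of a $k$-regular graph, and a linked "exclusive or" node for each edge. Then $Z$ is a normalized antiferromagnetic Ising partition function with edge weight $1-\delta$. For $2/k<\delta<1$, it has no fully polynomial randomized approximation scheme unless NP = RP [10,23].
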